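# The Asymptotic Minimax Time of Isoline Surveys in Unknown Morse Fields with Concentration Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isoline survey asks a vehicle to track, for one uninterrupted lap each, all components of all isolines whose levels are multiples of $\varepsilon$, and then to stop. Levels within $2\sqrt\varepsilon$ of a critical value are exempt. We consider a Dubins vehicle of speed $v$ that has no GPS, reads only the concentration, and is pushed by an arbitrary unknown current of speed at most $w<v$. The readings are exact and the turning rate is not limited. The unknown field is steady, smooth and Morse with distinct critical values, in a region that contains the vehicle and is bounded by one contour of known level. Let $L_\varepsilon$ be the total length of the contours to be tracked. We design a controller that, as $\varepsilon\to0$, completes the survey in time at most
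$$\Big(1+\frac1\pi\arcsin\frac wv+o(1)\Big)\frac{L_\varepsilon}{v-w}.$$
No deterministic controller that succeeds in all such fields has a smaller worst-case constant, even in circular fields. With either GPS or a map of the field, the optimal constant is $1$.

**Keywords:** Scalar field, isoline tracking, contour tree, unknown current, minimax time.

## 1. Introduction

Isoline tracking is the task of steering a sensing vehicle along a curve on which an unknown scalar field takes a given value. Also known as level set or boundary tracking, it serves to delineate oil spills, algal blooms and polluted air. In these applications one curve is rarely the final product. An isoline of a field with several peaks has several components, and many isolines are needed to describe the distribution. It is therefore natural to ask how long one vehicle needs to track them all.

Existing tracking methods fall into two classes. Gradient-based methods measure or estimate spatial derivatives of the field (Zhang and Leonard 2010; Kapitanyuk et al. 2018). Gradient-free methods use only the concentration at the vehicle. Among the latter, the sliding mode laws of Matveev et al. (2012, 2015) converge non-locally with a bounded turning rate, in a zone free of critical points. Dong and You (2020) proposed a continuous PI-like law for GPS-denied environments. For general smooth fields, they obtained local tracking with a small residual error. They also observed that an isoline can consist of several curves, and that the initial state decides which one is followed.

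A second line of work explores an environment as a whole. Closest in aim are Baronov and Baillieul (2011), who combine isoline and gradient following to acquire information about the topology of a field. Acar and Choset (2002) cover unknown regions by Morse decompositions, and Taylor and LaValle (2014) navigate to a single source from intensity readings. Dani et al. (2023) sketch one boundary with two robots at order-optimal cost. To our knowledge, none of these works determines the worst-case time of a complete survey under an unknown current. The current is the essential difficulty, since without it the vehicle could compute its position from its own commands.

In this paper, we determine the leading term of this time as the level spacing tends to zero. We assume a steady Morse field with distinct critical values, a known boundary level, exact readings and an unlimited turning rate. If each contour must be tracked for a full lap by a deterministic controller, then lacking both GPS and a map costs exactly the factor $1+\arcsin(w/v)/\pi$. This factor is below $3/2$ and does not depend on the number of peaks or the shape of the contours.

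The key idea is to count laps by the heading. Under the P-like law of Dong and You (2020), the current can tilt the heading from the tangent by about $\arcsin(w/v)$, but this error does not accumulate. We show that an overlap of twice this angle is sufficient on every contour, and that no maneuver can reduce it on circles. Counting turns goes back to the Pledge algorithm (Abelson and diSessa 1981). We visit the components by depth-first search of the contour tree (Carr et al. 2003).

Section 2 formulates the problem and states the main theorem, and Section 3 presents the controller. Section 4 proves the lower bound in circular fields, and Section 5 proves the upper bound in Morse fields. Section 6 treats other vehicles, and Section 7 concludes. Three technical lemmas are proved in the Appendix.

## 2. Problem Formulation

Consider a Dubins vehicle in a current,
$$\dot p=v\,h(\theta)+W(t),\qquad \dot\theta=\omega(t),\qquad h(\theta)=[\cos\theta,\ \sin\theta]',\tag{1}$$
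where $W$ is any measurable function with $\|W(t)\|\le w$ and $0<w<v$. A current with $w\ge v$ could hold the vehicle at rest. Put
$$\beta=\arcsin(w/v)\in(0,\pi/2).$$
We work in the following scenario.

(a) The field $F$, the position $p$ and the current $W$ are unknown. The numbers $v$ and $w$ are known.

(b) The vehicle reads $s(t)=F(p(t))$ and $\dot s(t)$ exactly. It obtains changes of $\theta$ by integrating $\omega$.

(c) No bound is imposed on $\omega$.

**Assumption 1.** The field $F:\mathbb R^2\to\mathbb R$ is $C^\infty$. For a known level $b$, the set $\Omega=\{F\ge b\}$ is compact and is bounded by one simple closed curve on which $\nabla F\neq0$. The critical points in $\Omega$ are nondegenerate and have pairwise distinct values.

Critical values always refer to these points. A *contour* is a connected component of a level set. Let $\mathcal C_\varepsilon$ be the set of contours in $\Omega$ whose level lies in $\varepsilon\mathbb Z$ and is at distance at least $2\sqrt\varepsilon$ from every critical value. Let $L(C)$ be the length of $C$, and let $L_\varepsilon=\sum_{C\in\mathcal C_\varepsilon}L(C)$. By the coarea formula, $\varepsilon L_\varepsilon\to\int_\Omega\|\nabla F\|$.

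For $C\in\mathcal C_\varepsilon$, let $N_C$ be the component of $\{|F-F(C)|<\varepsilon/2\}$ that contains $C$. For small $\varepsilon$, these are disjoint annuli. The vehicle *laps* $C$ if, during some time interval, it stays in $N_C$ and meets every gradient line of $N_C$.

A *controller* is a deterministic causal rule that decides from the readings how to steer and when to stop. It may depend on $b,v,w,\varepsilon$ and $\theta(0)$. An *execution* is a solution of (1) that obeys this rule. We require that executions exist, also under the head current $W=-wh(\theta)$.

A family of controllers indexed by $\varepsilon$ is *universal* if the following holds for every $F$ satisfying Assumption 1 and all $\varepsilon<\varepsilon_0(F)$: every execution with $p(0)\in\Omega$ laps all contours in $\mathcal C_\varepsilon$ and stops. Let $T_\varepsilon(F)$ be the supremum of the stopping times of these executions.

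**Theorem 1.** *In scenario (a)–(c), with $F$ ranging over the fields of Assumption 1,*
$$\min_{\text{universal families}}\ \sup_F\ \limsup_{\varepsilon\to0}\ \frac{(v-w)\,T_\varepsilon(F)}{L_\varepsilon}=1+\frac\beta\pi.\tag{2}$$

The theorem follows from Propositions 1 and 2 below. By rescaling space, we take $v=1$ from now on, so that $w=\sin\beta$ and $\|\dot p\|\le2$.

## 3. Controller Design for Dubins Vehicles

We first recall some standard facts on Morse functions (Milnor 1963; Carr et al. 2003). Enlarge $\Omega$ slightly to a compact region $\Omega'$ that is bounded by a contour and has no further critical points.

**(F1)** Removing the contours through critical points splits $\Omega'$ into finitely many annuli, called *edges*. The field is strictly monotone across each edge. The inner end of an edge is either an extremum or a figure-eight through a saddle. Three edges meet a figure-eight: its *parent*, which encloses it, and two *children*. The edges form a tree whose root contains $\partial\Omega$.

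**(F2)** On one side of a saddle value there are two nearby contours $S_1,S_2$, one along each loop of the figure-eight. On the other side there is one contour $S_0$, which runs along the two loops in turn.

**(F3)** The lengths of contours are bounded. Near a critical point $z$, we have $\|\nabla F\|\asymp\|p-z\|$ and $|F-F(z)|=O(\|p-z\|^2)$. Hence, on an edge, $\|\nabla F\|^2$ is at least a constant times the distance from $F$ to the critical values at its ends. A contour of an adjacent edge at level $F(z)\pm d$ passes within $O(\sqrt d)$ of $z$. If $z$ is an extremum, the whole contour lies within that distance.

The vehicle is steered by the P-like law
$$\omega=k\,(\dot s-\dot\ell),\tag{3}$$
where $\ell(t)$ is a reference level. The P-like law of Dong and You (2020) is the case $k=c_1$, $\dot\ell=-c_3\tanh((s-s_d)/c_4)$. What remains to be designed is the schedule of $\ell$.

Put $\delta=\varepsilon^{1/12}$. To *hold* is to keep $\ell$ constant. A *ramp* has $|\dot\ell|=\delta^4$, and a *slow ramp* has $|\dot\ell|=\delta^9$.

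**Start.** Apply (3) with $k=\delta^{-2}$ and $\dot\ell=0$ until $s=b-\delta$. Then set $\ell=s$ and $k=\varepsilon^{-4}$, run $\mathrm{Edge}(+1)$, and stop.

**Scans.** At the end of the start phase, and every $\delta^5$ time units thereafter, suspend (3) and make one full turn at a constant rate in time $\varepsilon^4$. Let
$$G=(\max s-\min s)/\varepsilon^4,$$
evaluated over the latest scan. These turns are not counted in $\theta$, and the controller's clock pauses during them.

**Edge($\iota$).** The sign $\iota=\pm1$ is the direction in which the level changes as one moves inward. All variables are local to the call.

1. *Search.* Store $\ell_{\rm out}=\ell$. Ramp slowly in direction $\iota$ until $G\le\delta^4$, and store $\hat c=\ell$. Ramp slowly back to $\hat c-\iota\delta^6$.

2. *Branch.* Hold for one time unit. If $G$ stays below $\delta$, go to Step 3. Otherwise use the following moves.
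   - P: hold until $G\le\delta^2$, and then until $G\ge\delta$.
   - Y: perform P, then ramp to the other one of the two levels $\hat c\pm\delta^6$.
   - Test: perform P three times. Return the integer nearest to $\Delta\theta/2\pi$, where $\Delta\theta$ is measured over the last two.

   Run Test and call its result $\nu$.
   - If $|\nu|=1$, perform Y, Edge($\iota$), Y, Y, Edge($\iota$), Y.
   - Otherwise, perform Y, Y, Edge($-\iota$), Y, Edge($\iota$), Y. Then run Test again, and perform Y, Y if the result differs from $\nu$.

3. *Lap.* Let $\ell_0,\dots,\ell_N$ be the multiples of $\varepsilon$ from the present level to $\ell_{\rm out}$, in this order, and put $\vartheta=-\iota\theta$. Ramp to $\ell_0$ and hold for time $1/\delta$. Let $y_0$ be $1$ plus the maximum of $\vartheta$ during this hold, and set
$$y_j=y_0+j\,(2\pi+2\beta+\sqrt\delta).\tag{4}$$
For $j=0,\dots,N$, hold $\ell_j$ until the time $t_j$ at which $\vartheta$ reaches $y_j$, and then ramp to the next level. The last ramp goes to $\ell_{\rm out}$.

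## 4. The Isoline Survey in Circular Fields

In this section, $F(p)=\Phi(\|p\|)$ satisfies Assumption 1, with $\Phi'<0$ on $(0,\infty)$. Every dilate $F_\lambda(p)=F(p/\lambda)$ satisfies the assumption as well.

**Proposition 1.** *For every universal family and every such circular field,*
$$T_\varepsilon(F)\ge\Big(1+\frac\beta\pi-o(1)\Big)\frac{L_\varepsilon}{1-w}.$$

*Proof.* We show that a lap with too little overlap produces the same readings as an incomplete lap in a dilated field. Fix $\beta'\in(0,\beta)$ and $\rho_0>0$, and put
$$a=\cos\beta',\qquad w'=\sin\beta',\qquad \lambda=\frac a{1-w}.$$
The constants in this proof may depend on $F,w,\beta'$ and $\rho_0$.

*Step 1: two auxiliary functions.* For $|x|\le\beta'$, let
$$A(x)=\cos x-a,\qquad B(x)=\sqrt{\cos^2x-a^2}.$$
Then $0\le A\le B$, $B^2-A^2=2aA$ and $B^2+\sin^2x=w'^2$. Moreover,
$$I:=\int_{-\beta'}^{\beta'}\frac{a\,dx}{B-A}=\beta'+\int_{-\beta'}^{\beta'}\frac{\cos x+a}{2B}\,dx\le\beta'+\int_{-\beta'}^{\beta'}\frac{\cos x\,dx}{\sqrt{w'^2-\sin^2x}}=\beta'+\pi.$$
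Hence there is a $C^1$ function $f$ with $f=-\beta'$ on $(-\infty,0]$, $f=\beta'$ on $[I,\infty)$, and
$$af'=B(f)-A(f).\tag{5}$$
On $(0,I)$ we have $f'=2A/(A+B)\le1$. Thus $\varphi\mapsto\varphi-f(\varphi)$ is nondecreasing.

The quotient $A/B$ extends continuously by $0$ at $\pm\beta'$. Define
$$g_0=-\frac{\sin f}{a}\Big(1-\frac{A(f)}{B(f)}\Big).$$
This function is continuous, and constant on each side of $[0,I]$. Choose a $C^1$ function $g$ with bounded derivative such that $|g-g_0|\le(w-w')/2$.

*Step 2: a claim.* Take $\varepsilon$ so small that the controller succeeds in both $F$ and $F_\lambda$. Let $p$ be an execution in $F$ under the head current, so that $\dot p=(1-w)h$, and let $T$ be its stopping time. Let $C\in\mathcal C_\varepsilon$ have radius $\rho\ge\rho_0$. We claim that the polar angle $\varphi$ of $p$ has total variation at least
$$2\pi+2\beta'-\sqrt\varepsilon$$
over the times spent in $N_C$.

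Suppose not. The contour $C$ is lapped and the variation is below $4\pi$. So exactly one visit to $N_C$ has angular range $R\ge2\pi$. Let $J$ be the closure of its time interval, and shift the lifted angle so that $\varphi(J)=[0,R]$. Define
$$\xi(t)=f(\varphi(t))+g(\varphi(t))\ln\frac{\|p(t)\|}{\rho}\qquad(t\in J),$$
and extend $\xi$ continuously by constants before and after $J$. The logarithm is $O(\varepsilon)$ on $J$. With $\mathsf R_\xi$ denoting rotation by $\xi$, put
$$q(t)=\lambda\,\mathsf R_{-\xi(t)}\,p(t).$$
Then $F_\lambda(q(t))=F(p(t))$ for all $t$.

*Step 3: the path $q$ is admissible.* We must show that $\|\dot q-h\|\le w$. Outside $J$, we have $\dot q=a\mathsf R_{-\xi}h$ and $|\xi|\le\beta'+O(\varepsilon)$. Therefore
$$\|\dot q-h\|^2=1+a^2-2a\cos\xi\le w'^2+O(\varepsilon)<w^2.$$
On $J$, let $h_r,h_\varphi$ be the components of $h$ in the polar frame at $p$. Then
$$\|p\|\,\dot\xi=(1-w)(gh_r+f'h_\varphi)+O(\varepsilon).$$
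In the same frame, and with $A,B$ evaluated at $f$, equation (5) gives
$$\mathsf R_\xi(\dot q-h)=\begin{bmatrix}-A&\sin f\\ -(ag+\sin f)&-B\end{bmatrix}\begin{bmatrix}h_r\\ h_\varphi\end{bmatrix}+O(\varepsilon).\tag{6}$$
For $g=g_0$, the columns of this matrix are $-(A/B)[B,\ \sin f]'$ and $[\sin f,\ -B]'$. They are orthogonal and have norms at most $w'$, so the matrix has norm at most $w'$. For our $g$, it follows that
$$\|\dot q-h\|\le w'+(w-w')/2+O(\varepsilon)<w.$$

*Step 4: contradiction.* The path $q$ solves (1) with the same headings and readings as $p$. It is therefore an execution in $F_\lambda$ that stops at time $T$, and it visits $\lambda N_C$ exactly when $p$ visits $N_C$. Since $R\ge2\pi>I$, its angular range on $J$ is at most
$$R-2\beta'+O(\varepsilon)\le2\pi-\sqrt\varepsilon+O(\varepsilon)<2\pi.$$
On every other visit its range equals that of $p$, which is below $2\pi$. Thus $q$ does not lap $\lambda C$. This contradiction proves the claim.

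*Step 5: summation.* The ground speed of $p$ is $1-w$, and the annuli $N_C$ are disjoint. Hence
$$(1-w)T\ge(2\pi+2\beta'-\sqrt\varepsilon)\sum_{C:\,\rho\ge\rho_0}\big(\rho-O(\varepsilon)\big).$$
The omitted circles contribute $O(\rho_0/\varepsilon)$ to $L_\varepsilon$, with a constant that depends only on $F$. Let $\varepsilon\to0$, then $\rho_0\to0$ and $\beta'\to\beta$. ∎

**Remark 1.** The shear $g$ makes (6) small for every heading. This is why no probing maneuver can separate the two fields. Its choice is an instance of the matrix completion of Parrott (1978).

## 5. The Isoline Survey in Morse Fields

**Proposition 2.** *The controllers of Section 3 form a universal family. For every $F$ satisfying Assumption 1,*
$$T_\varepsilon(F)\le\Big(1+\frac\beta\pi\Big)\frac{L_\varepsilon}{1-w}+O(\varepsilon^{-23/24}).$$
*For small $\varepsilon$, each $C\in\mathcal C_\varepsilon$ is lapped with $|s-F(C)|\le\varepsilon^2$.*

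From here on, the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $F$ and $w$, and $\varepsilon$ is sufficiently small.

### 5.1 The P-like controller in a current

Let $n=\nabla F/\|\nabla F\|$, and let $\tau$ be $n$ rotated by $+\pi/2$. Let $\alpha$ be the direction angle of $\tau$, and let $\chi=\theta-\alpha$. By Hopf's theorem on turning tangents, $\alpha$ changes by $-2\pi\iota$ over one circuit, in direction $\tau$, of a contour on an edge with inward sign $\iota$.

The proof rests on three technical results, which are established in the Appendix.

**Lemma 1.** *Let (3) be applied on $[t_1,t_2]$, where*
$$|\dot\ell|=O(\delta\|\nabla F\|),\qquad k\|\nabla F\|^2\gtrsim1/\delta.\tag{7}$$

*(a) Take $\chi$ in $(-\pi,\pi]$. There is $\beta_\delta=\beta+O(\delta)$ such that $|\chi|$ decreases at rate at least $\delta k\|\nabla F\|$ whenever $\beta_\delta\le|\chi|\le\pi-\beta_\delta$.*

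*(b) If $\pm\cos\chi\ge\frac12\cos\beta$ throughout, then*
$$\pm\int_{t_1}^{t_2}\tau\cdot\dot p\,dt\ge(1-w-O(\delta))(t_2-t_1)-O\Big(\frac1{k\min\|\nabla F\|}\Big).$$

**Lemma 2.** *Let $\|\nabla F\|\ge\gamma$ on a contour $C\subset\Omega'$, and let $\mu=O(\delta\gamma^2)$. The component of $\{|F-F(C)|\le\mu\}$ containing $C$ is an annulus, which we call a collar. Along its gradient lines, $\|\nabla F\|$ changes by a factor $1+O(\delta)$ and $\alpha$ changes by $O(\delta)$.*

*Let $\sigma$ be arc length on $C$ in direction $\tau$, extended to be constant on gradient lines. Then $\nabla\sigma=(1+O(\delta))\tau$. In particular, all contours in the collar have length $(1+O(\delta))L(C)$.*

Along a trajectory, we lift $\sigma$ and $\alpha$ to real values.

**Lemma 3.** *The start phase lasts $O(\delta^{-2})$. It ends on the root edge with $|\chi|\le\beta_\delta$.*

After the start phase, consider the operating conditions
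$$t\le\delta^{-13},\qquad\|\nabla F\|\gtrsim\delta^4,\qquad|\dot\ell|=O(\delta\|\nabla F\|).\tag{8}$$
They imply (7). We record three consequences, valid for as long as (8) holds.

On the controller's clock, a scan is a jump of $p$ of size at most $2\varepsilon^4$ that leaves $\theta$ unchanged. There are $O(\delta^{-18})$ scans. In total, they change $s$ and $\sigma$ by $O(\delta^{30})$, and $\alpha$ and $\chi$ by $O(\delta^{26})$. Lemma 1(a) therefore bounds $\chi$. Since $\dot\alpha=O(\delta^{-4})$, the heading changes by $O(\delta^{-17})$. Integrating (3) with $k=\delta^{-48}$, we obtain
$$|\chi|\le\beta+O(\delta),\qquad|s-\ell|=O(\delta^{30})\le\varepsilon^2.\tag{9}$$

Next, apply Lemma 1(b) between consecutive scans, and use Lemma 2. While the vehicle stays in a collar,
$$\sigma(t_2)-\sigma(t_1)\ge(1-w-O(\delta))(t_2-t_1)-\varepsilon^2.\tag{10}$$

Finally, $h\cdot n\ge(1+w)/2$ during a time interval that makes up a fixed fraction of each scan. The gradient changes by $O(\delta^5)$ between scans. Hence, for some $\kappa=\kappa(w)>0$,
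$$\kappa\|\nabla F\|-O(\delta^5)\le G\le2\|\nabla F\|+O(\delta^5).\tag{11}$$

Below we derive the bounds in (8) from (9)–(11), with constants that do not depend on those assumed in (8). If the constants in (8) are chosen with a margin, a first violation is then impossible.

The bounds on $\nabla F$ and $\dot\ell$ are immediate when the vehicle is on an edge and $\ell$ is at least $\delta^6/2$ from the critical values at its ends. Indeed, (F3) then gives $\|\nabla F\|\gtrsim\delta^3$, while $|\dot\ell|\le\delta^4$. Only Step 1 and the ramp in Y need a separate check.

### 5.2 The traversal of the contour tree

Call an invocation of Edge($\iota$) *proper* if the vehicle is on an edge $e$ with inward sign $\iota$, and $\ell$ is at distance $\delta^6+O(\delta^8)$ from the outer critical value of $e$. For the root, we require $\ell=b-\delta$ instead. Let $z$ be the critical point at the inner end of $e$, and let $c=F(z)$.

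**Lemma 4.** *In a proper invocation, Step 1 lasts $O(\delta^{-9})$, keeps the vehicle on $e$, and gives $\hat c=c+O(\delta^8)$.*

*Proof.* By (F3), there is $\kappa_1>0$ such that the contour of $e$ at level $c-2\iota\kappa_1\delta^8$ contains a point with $\|\nabla F\|\le\delta^4/4$. On this contour $\|\nabla F\|\gtrsim\delta^4$, so Lemma 2 applies with $\mu=O(\delta^9)$.

Suppose that $\ell$ reaches this level. By (10), the vehicle meets the gradient line through that point within time $O(1)$, unless the search has already stopped. There (11) gives $G<\delta^4$. Thus the search stops before $\ell$ comes within $\kappa_1\delta^8$ of $c$. The vehicle stays on $e$ and $\|\nabla F\|\gtrsim\delta^4$ throughout, as (8) requires.

At the stopping time, (11) gives $\|\nabla F\|=O(\delta^4)$. By (F3), the level is then within $O(\delta^8)$ of a critical value at an end of $e$. The search has moved away from the outer one, so this value is $c$. ∎

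**Lemma 5.** *Suppose that proper invocations on the children of $e$ end on the same edge and at the same reference level as they began. Then Step 2 invokes Edge properly, exactly once on each child, and ends on $e$ with $\ell=\hat c-\iota\delta^6$. Apart from these invocations, it lasts $O(1)$.*

*Proof.* If $z$ is an extremum, then $G=O(\delta^3)$ during the initial hold, and the step ends correctly. If $z$ is a saddle, (10) and (11) give $G\ge\delta$ within time $O(\delta)$.

In the saddle case, let $S_0,S_1,S_2$ be the contours of (F2) at the levels $\hat c\pm\delta^6$. In Morse coordinates near $z$, they are the hyperbolas $xy=\pm\delta^6(1+O(\delta^2))$. Each passage by $z$ reaches distance $O(\delta^3)$, so it triggers $G\le\delta^2$. Conversely, this inequality holds only within $O(\delta^2)$ of $z$. By (10) and (11), the move P therefore ends just after a passage, at distance $\asymp\delta$ from $z$, next to the outgoing branch of one loop.

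The ramp in Y lasts $2\delta^2$. The vehicle thus stays next to the same branch, where $\|\nabla F\|\asymp\delta$, and (8) holds.

Write $(S_0,i)$ for the position on $S_0$ at the beginning of loop $i$. On $S_i$, the move P returns to the beginning of loop $i$. On $S_0$, it changes $i$ to $3-i$. Hence Y acts by the cycle
$$S_1\to(S_0,1)\to S_2\to(S_0,2)\to S_1.\tag{12}$$
From an arbitrary point of $S_0$, it leads to $S_1$ or $S_2$.

The last two moves of Test make one circuit of $S_0$, or two circuits of $S_1$ or $S_2$. The tangent directions at their two ends agree up to $o(1)$. By (9), $\Delta\theta$ differs from the corresponding multiple of $2\pi$ by at most $2\beta+o(1)<\pi$. So Test returns $\pm1$ on $S_0$ and $\pm2$ on $S_1,S_2$, and the sign gives the orientation of the contour.

If $|\nu|=1$, then $S_0$ lies on the parent. By (12), the routine visits both children and returns to $S_0$.

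If $|\nu|=2$, say that $S_1$ lies on the parent. By (12), the routine visits $S_2$, then $S_0$, and then arrives on $S_1$ or $S_2$. These two contours have the same level, but the figure-eight lies inside $S_1$ and outside $S_2$. Their orientations are therefore opposite. The second Test tells them apart, and the routine ends on $S_1$.

On each child, the inward direction leads away from $c$. This agrees with the signs in the recursive calls. ∎

### 5.3 The laps

**Lemma 6.** *Step 3 laps the contours $C_0,\dots,C_N$ of $e$ at the levels $\ell_0,\dots,\ell_N$. It lasts at most*
$$\frac{1+\beta/\pi}{1-w}\sum_jL(C_j)+O(\sqrt\delta/\varepsilon).$$

*Proof.* Throughout this step $\|\nabla F\|\gtrsim\delta^3$. A ramp between consecutive levels lasts $\delta^8$, so it changes $\alpha$ by $O(\delta^5)$ and $\vartheta$ by at most $2\beta+O(\delta)$. Hence $t_j$ is the first time at which $\vartheta$ reaches $y_j$, counted from the beginning of the first hold.

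*Every contour is lapped.* By (10), the initial hold laps $C_0$. Suppose that the hold at $\ell_j$ laps $C_j$. Work in the collar of $C_{j+1}$ with $\mu=2\varepsilon$, and put $L=L(C_{j+1})$. Let $\bar\alpha(\sigma)$ be the lift of $-\iota\alpha$ along $C_{j+1}$ for which
$$\bar\alpha(\sigma+L)=\bar\alpha(\sigma)+2\pi,\qquad|\vartheta(t)-\bar\alpha(\sigma(t))|\le\beta+O(\delta).\tag{13}$$

Let $J$ be the interval of values of $\sigma$ visited during the hold at $\ell_j$ and the following ramp. Its length is at least $L$. Since $\vartheta\le y_j$ during that hold,
$$\bar\alpha\le y_j+\beta+O(\delta)\quad\text{on }J.$$
Every $\sigma\le\max J+L$ has the form $\sigma'+iL$ with $\sigma'\in J$ and an integer $i\le1$. By (13), as long as $\sigma(t)\le\max J+L$,
$$\vartheta(t)\le y_j+2\pi+2\beta+O(\delta)<y_{j+1}.$$
The hold at $\ell_{j+1}$ begins at a point of $J$, so it cannot end before a full lap. This argument needs no convexity of the contour.

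*The duration.* Let $m\le\lceil1/\delta\rceil$. On $[t_j,t_{j+m}]$, the vehicle stays in a collar of $C_j$, where the analogue of (13) holds. When $\sigma$ has grown by $i$ times $L(C_j)$, with $i$ an integer, we have $\vartheta\ge y_j+2\pi i-\pi$. By (4),
$$\sigma(t_{j+m})-\sigma(t_j)\le\Big(m\big(1+\beta/\pi+\sqrt\delta\big)+2\Big)L(C_j).$$
Together with (10) and Lemma 2, this gives
$$t_{j+m}-t_j\le\frac{1+\beta/\pi+O(\sqrt\delta)}{1-w}\sum_{i=j+1}^{j+m}L(C_i)+O(1).$$
Sum over $O(\delta/\varepsilon)$ such blocks. By the same reasoning, the hold at $\ell_0$ lasts $1/\delta+O(1)$. The first and last ramps are negligible. ∎

*Proof of Proposition 2.* By Lemma 3, the first invocation is proper. Apply Lemmas 4–6 by induction from the leaves of the tree. Every edge is treated exactly once, and every invocation returns to its initial edge and level.

On each edge, the levels of Step 3 extend to within $\delta^6+O(\delta^8)<2\sqrt\varepsilon$ of the critical values at its ends. On the root, they extend down past $b$. Hence all contours of $\mathcal C_\varepsilon$ are lapped, with the accuracy given by (9). The other contours lapped have total length $O(\delta/\varepsilon)$.

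The start phase, the scans and Steps 1 and 2 take $O(\delta^{-9})$ in total. Since $\sqrt\delta/\varepsilon=\varepsilon^{-23/24}$, the stated bound follows. This bound is $O(\delta^{-12})$, so the time limit in (8) is never reached. ∎

Propositions 1 and 2 together prove Theorem 1.

## 6. Extension to Other Vehicles

### 6.1 Single-integrator vehicles

Theorem 1 also holds for $\dot p=u+W$ with $\|u\|\le1$.

For the upper bound, take $u=h(\theta)$ and use the integrated form of (3), in which $\theta-k(s-\ell)$ is constant between scans. As in Dong and You (2020), no derivative of $s$ is then needed.

For the lower bound, take $W=-wu$ as the head current. In the proof of Proposition 1, the difference $\dot q-u$ is linear in $u$, so the estimates remain valid for $\|u\|\le1$.

### 6.2 Vehicles with GPS or a map

**Proposition 3.** *Under Assumption 1, every controller that completes the survey has worst-case time at least $(1-o(1))L_\varepsilon/(1-w)$, even if it knows both $F$ and $p(t)$. If it knows either one, the time $(1+o(1))L_\varepsilon/(1-w)$ is attainable.*

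*Proof.* Under the head current, the ground speed is $1-w$. By Lemma 2, a lap of $C$ has length at least $(1-O(\delta))L(C)$. The annuli $N_C$ are disjoint, which gives the lower bound.

For the upper bounds, we change only the rule that ends a hold in Step 3.

If $F$ is known, then $\hat c$ identifies the edge, and so $L(C_j)$ is known. Hold for time $(1+\sqrt\delta)L(C_j)/(1-w)$. Since $L(C_j)\gtrsim\delta^3$, estimate (10) guarantees a lap.

If $p(t)$ is known, let $p_*$ be the position at which the hold begins. Wait until the vehicle has moved a distance $\delta^4$ from $p_*$ and has come back within $\delta^5$ of it. Then hold for a further time $\delta^4$. Because $\|\nabla F\|\gtrsim\delta^3$, the contour is a single, nearly straight arc at scale $\delta^4$ around $p_*$. The return therefore occurs when $\sigma$ has grown by $L(C_j)-O(\delta^5)$. By (10), the lap is completed in time at most $L(C_j)/(1-w-O(\delta))+O(\delta^4)$.

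Summing over the contours proves both bounds. ∎

## 7. Conclusion

For Morse fields satisfying Assumption 1, concentration feedback suffices to complete an isoline survey under any current uniformly slower than the vehicle. As the level spacing tends to zero, the deterministic minimax time exceeds that of a fully informed vehicle by exactly the factor $1+\arcsin(w/v)/\pi$. Either GPS or a map removes the excess.

The result is asymptotic and relies on exact readings and an unlimited turning rate. The exponents in the controller were chosen to simplify the proof, and we report no simulations. The lower bound concerns uninterrupted laps. We have not determined the optimal constant when a contour may be tracked in several pieces.

## Appendix. Proofs of Lemmas 1–3

*Proof of Lemma 1.* We have $h=\tau\cos\chi-n\sin\chi$, so
$$\dot s=\|\nabla F\|\,(W\cdot n-\sin\chi).$$
Also $\dot\alpha=O(1/\|\nabla F\|)$. By (3),
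$$\dot\chi=-k\|\nabla F\|(\sin\chi-d),\qquad d=W\cdot n-\frac{\dot\ell+\dot\alpha/k}{\|\nabla F\|}.$$
By (7), $|d|\le w+K\delta$ for some constant $K$. Part (a) follows with $\sin\beta_\delta=w+(K+1)\delta$.

For part (b), expand the inequality $h\cdot\dot p\ge1-w$ and divide by $|\cos\chi|$. This gives
$$\pm\,\tau\cdot\dot p\ge1-w\pm\frac{\dot s\tan\chi}{\|\nabla F\|}.$$
Insert $\dot s=\dot\ell+(\dot\alpha+\dot\chi)/k$. By (7), the terms with $\dot\ell$ and $\dot\alpha$ contribute $O(\delta)$. The remaining term is
$$\frac{\dot\chi\tan\chi}{k\|\nabla F\|}=-\frac d{dt}\,\frac{\ln|\cos\chi|}{k\|\nabla F\|}+O\Big(\frac1{k\|\nabla F\|^2}\Big).$$
Integration gives the result. ∎

*Proof of Lemma 2.* The flow of $V=\nabla F/\|\nabla F\|^2$ raises $F$ at unit rate and maps contours to contours. Along it, $\|\nabla F\|^2$ changes at rate $O(1)$. Thus the flow from $C$ exists for times up to $\pm\mu$, and it changes $\|\nabla F\|$ by a factor $1+O(\delta)$.

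Both $DV$ and $\nabla\alpha\cdot V$ are $O(\gamma^{-2})$ there. Hence the flow maps have derivative $\mathrm{Id}+O(\delta)$ and change $\alpha$ by $O(\delta)$. The claims follow. ∎

*Proof of Lemma 3.* In the start phase, $k=\delta^{-2}$ and the heading vector is a function of position:
$$h=X(p):=h\big(\theta(0)+k(F(p)-s(0))\big).$$

*The duration.* Let $\Gamma$ be a Lipschitz constant of $F$ on a large ball containing $\Omega'$. Put $\Delta=(1-w)/(20k\Gamma)$ and $p_j=p(j\Delta)$. Since $X(p)\cdot\dot p\ge1-w$, every point $x$ within $3\Delta$ of $p_j$ satisfies
$$X(x)\cdot(p_{j+1}-p_j)\ge(1-w)\Delta/2.$$

Suppose that $\|p_i-p_j\|<(1-w)\Delta/4$ for some $i<j$. Replacing $p_j$ by $p_i$ gives a closed polygon whose sides make acute angles with $X$ at all their points. Perturb it to general position and cut it at its first self-intersection. This yields a simple closed polygon with the same property.

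Along this polygon, the angle from $X$ to the direction of travel stays in $(-\pi/2,\pi/2)$, so its jumps are the exterior angles. The total turning therefore equals the net change of the direction angle of $X$. That change is zero, because the angle is a real-valued function of position. But a simple closed polygon turns by $\pm2\pi$, a contradiction.

Hence the points $p_j$ are $(1-w)\Delta/4$-separated. They lie in $\Omega'$ until the phase ends, so there are $O(\Delta^{-2})$ of them. The phase thus lasts $O(1/\Delta)=O(\delta^{-2})$.

*The final heading.* Let the phase end at $t_1$, and let $t_0$ be the last earlier time with $s=b$. On $[t_0,t_1]$, the vehicle is in a collar of $\partial\Omega$, condition (7) holds, and $\theta$ changes by $-k\delta=-1/\delta$.

Suppose that $|\chi(t_1)|>\beta_\delta$, with $\chi$ taken modulo $2\pi$. By Lemma 1(a), the arc $|\chi|\le\beta_\delta$ is forward invariant. So it is never visited on $[t_0,t_1]$, and $\chi$ changes by less than $2\pi$. The same lemma shows that $\chi$ stays within $\beta_\delta$ of $\pi$ until time $t_1-O(\delta)$.

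By Lemma 1(b) with the minus sign and Lemma 2, we get $\sigma(t_1)\le\sigma(t_0)+O(\delta)$. On this collar, the function $\alpha+2\pi\sigma/L(\partial\Omega)$ is bounded. Thus $\alpha$, and hence $\theta$, decreases by at most $O(1)$. This contradicts the change $-1/\delta$. ∎
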